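\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Ltt}{\mathtt{L}}
\newcommand{\mtt}{\mathtt{m}}
\newcommand{\Ktt}{\mathtt{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{A short proof of the geometric convergence of MALA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durmus and Moulines proved that the Metropolis Adjusted Langevin Algorithm (MALA) is $V$-uniformly geometrically ergodic when the potential has a bounded Hessian and is strongly convex outside a ball. If the third derivative is also bounded, they obtained an explicit rate that is linear in the step size. We give a short, self-contained proof of these results. The drift condition comes from an identity for the acceptance ratio, and the minorization condition from a direct Gaussian lower bound on the iterated kernel. The proof uses no third derivative. It covers every step size up to $1/(4\Ltt)$, where $\Ltt$ is the bound on the Hessian.
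\end{abstract}

\section{Introduction}

Let $\pi=\rme^{-U}$ be a positive probability density on $\R^d$, identified with the distribution it defines. The Metropolis Adjusted Langevin Algorithm (MALA) \cite{RDF,RT} samples from $\pi$ as follows. From the current state $x$, it draws the candidate
\begin{equation}\label{eq:proposal}
Y=x-\gamma\nabla U(x)+\sqrt{2\gamma}\,Z\;,
\end{equation}
where $\gamma>0$ is the step size and $Z$ is a standard Gaussian vector. It then accepts or rejects $Y$ by the Metropolis--Hastings rule. Accepting every candidate gives the Unadjusted Langevin Algorithm (ULA), which is the Euler scheme for the Langevin diffusion.

Since $k$ iterations correspond to a time $\gamma k$ for the diffusion, one expects an error bound $C\rho^{\gamma k}$ in which $C$ and $\rho<1$ do not depend on $\gamma$. Durmus and Moulines \cite{DM}, extending \cite{BDMMR}, established such a bound under smoothness and tail conditions on $U$ alone. They prove drift and minorization conditions for ULA and transfer them to MALA by perturbation. The transfer of the minorization requires rejections to be rare during $1/\gamma$ consecutive steps. For this they need a second, finer estimate of the acceptance ratio, a bounded third derivative and a very small step size.

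In this paper we show that this transfer can be avoided. The density of an accepted move is at least $\{\pi(y)/\pi(x)\}^{1/2}$ times a symmetric Gaussian function of $(x,y)$. The first factor telescopes along a path, so the minorization reduces to a Gaussian computation. The acceptance ratio is then needed only for the drift, where one estimate valid on the whole space is enough.

Section~\ref{sec:main} states the result, and Section~\ref{sec:comparison} relates its proof to earlier work. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:extension} treats the heavier tails also considered in \cite{DM}. For completeness, Appendix~\ref{app} proves the form of Harris' theorem that we use.

\subsection*{Notation and convention}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\succeq$ for the order on symmetric matrices, and $t_+=\max(t,0)$. The centered Gaussian density on $\R^d$ with covariance $t\Id$ is $\varphi_t$. For a measurable $V:\R^d\to[1,\infty)$ and a finite signed measure $\mu$, we set $\norm{\mu}_V=|\mu|(V)$. When finite, this equals $\sup_{|f|\le V}|\mu(f)|$.

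\section{Main results}\label{sec:main}

The proposal \eqref{eq:proposal} has kernel $Q_\gamma(x,\rmd y)=r_\gamma(x,y)\rmd y$, where $r_\gamma(x,y)=\varphi_{2\gamma}(y-x+\gamma\nabla U(x))$. The MALA kernel is
\begin{gather*}
R_\gamma(x,\rmd y)=\alpha_\gamma(x,y)r_\gamma(x,y)\rmd y+\{1-\bar\alpha_\gamma(x)\}\delta_x(\rmd y)\;,\\
\alpha_\gamma(x,y)=1\wedge\frac{\pi(y)r_\gamma(y,x)}{\pi(x)r_\gamma(x,y)}\;,\qquad
\bar\alpha_\gamma(x)=\int_{\R^d}\alpha_\gamma(x,y)r_\gamma(x,y)\rmd y\;.
\end{gather*}
It leaves $\pi$ invariant, by detailed balance. We keep the numbering of the assumptions in \cite{DM}.

\begin{assumption}\label{H1}
$U$ is of class $\mathrm{C}^2$, $\nabla U(0)=0$, and $\norm{\nabla^2U(x)}\le\Ltt$ for all $x\in\R^d$.
\end{assumption}
\begin{assumption}\label{H2}
$U$ is of class $\mathrm{C}^3$ and its third derivative is bounded.
\end{assumption}
\begin{assumption}\label{H3}
For some $\mtt>0$ and $\Ktt\ge0$, $\nabla^2U(x)\succeq\mtt\Id$ whenever $\norm{x}\ge\Ktt$.
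\end{assumption}

Condition \Hyp{H2} is listed only for comparison and is never used. Under \Hyp{H1} and \Hyp{H3} we have $\mtt\le\Ltt$, and we set
\[
\kappa=\Ltt/\mtt\;,\qquad N=d+\Ltt\Ktt^2\;,\qquad V(x)=\exp(\mtt\norm{x}^2/16)\;,
\]
\begin{equation}\label{eq:constants}
A=\rme^{12\kappa N}\;,\qquad \varpi=(\mtt/2)\rme^{-5N/4}\;,\qquad \varepsilon=\rme^{-3d}(4A)^{-36\kappa}\;.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \Hyp{H1} and \Hyp{H3}. Then $\pi(V)\le A$, and for all $\gamma\in(0,1/(4\Ltt)]$, $x\in\R^d$ and $k\in\N$,
\[
\norm{\delta_xR_\gamma^k-\pi}_V\le C\rho^{\gamma k}V(x)\;,\qquad\text{where } C=8A/\varepsilon\;,\quad \rho=\rme^{-\varpi\varepsilon/16}\;.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:conclusion}.
\end{proof}

Theorem~\ref{thm:main} contains the two main results of \cite{DM}, with different explicit constants. Their Theorem~1 assumes \Hyp{H1} and \Hyp{H3} and gives unspecified, $\gamma$-dependent constants for $\gamma\le\Gamma$. Their Theorem~2 also assumes \Hyp{H2} and gives the bound $C\rho^{\gamma k}\{V(x)+\pi(V)\}$ for $\gamma\le\bar\Gamma$, together with a bound on $\pi(V)$. The function $V$ is the same as here, and $\bar\Gamma\le\Gamma\le\mtt^3/(4\Ltt^4)\le1/(4\Ltt)$ by \cite[(27) and (40)]{DM}.

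Our threshold is sharp up to a numerical factor: for the Gaussian target with Hessian $\Ltt\Id$, geometric ergodicity fails when $\gamma>2/\Ltt$ \cite[Theorem~4.2]{RT}. The other constants are not optimized. Both $C$ and $\mtt/\log(1/\rho)$ are $\exp\{O(\kappa^2N)\}$. The rate in \cite[(41)]{DM} is also at least exponentially small in $\kappa^2N$.

As in \cite{DM}, the proof goes through a drift condition and a minorization condition. We obtain them in the following form:
\begin{itemize}
\item[(I)] $R_\gamma V\le(1-\theta)V+\theta A$ for some $\theta\in[\gamma\varpi,1]$;
\item[(II)] $R_\gamma^{\lceil1/(\gamma\Ltt)\rceil}(x,\cdot)\ge\exp(-3d-9\Ltt\norm{x}^2/4)\,\nu$ for all $x\in\R^d$, where $\nu$ is a fixed Gaussian distribution.
\end{itemize}

\subsection{Comparison with existing literature}\label{sec:comparison}

The closest work is \cite{DM}, whose theorem is still the one quoted for this setting; see for example \cite[Theorem~2.2]{DHKRSZ}. From it we take the drift and minorization strategy, the Lyapunov functions and the way they are integrated against the proposal. We also take the idea of deducing the drift for $R_\gamma$ from the drift for $Q_\gamma$ and an $O(\gamma)$ bound on the rejection probability. The proofs differ in three places.

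First, \cite{DM} derives two bounds on the acceptance ratio from a five-term expansion taken from \cite{DMS}. One needs \Hyp{H2}. The other holds only for large $\norm{x}$ and moderate noise, and is combined with a $\chi^2$ tail inequality \cite{LM}. Here Lemma~\ref{lem:accept} is the only such bound, and it holds at every pair of points. Second, this uniformity lets us prove (I) without splitting the state space. Third, the minorization in \cite{DM} combines a coupling estimate for ULA \cite{DBD}, moment bounds for ULA and a total variation comparison of the two chains. Perturbation arguments of this kind also appear in \cite{BH,FS}. Proposition~\ref{prop:minor} replaces all three ingredients.

For strongly log-concave targets, Liu and Tong \cite[Lemma~4.4]{LT} bound $\bar\alpha_\gamma$ from below uniformly in $x$ when $\gamma$ is at most of order $1/(\kappa\Ltt d)$, and deduce an $\mathrm{L}^2$ spectral gap. Qin \cite[Remark~2.4]{Qin} obtains a gap of order $1/(\kappa d)$ at $\gamma=1/(2\Ltt d)$. These rates depend on $d$ much better than ours, but they require global strong convexity and do not concern the $V$-norm. We claim no novelty for uniform acceptance bounds in the globally convex case.

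The devices we use are classical. Lemma~\ref{lem:accept} compares two Taylor expansions at a third point, as in the usual proof of co-coercivity \cite[Theorem~2.1.5]{Nes}. It then applies Jensen's inequality as \cite{ALPW} does for random walk Metropolis. Proposition~\ref{prop:minor} is a discrete version of the ground state transformation, followed by Jensen's inequality in the Feynman--Kac formula; see \cite{Sim} for the continuous setting. What makes it work here is that a symmetric lower bound survives the Metropolis correction. The argument in Appendix~\ref{app} is due to Hairer and Mattingly \cite{HM}.

\section{Proof of the main results}\label{sec:proof}

Let $D(y,x)=U(y)-U(x)-\ps{\nabla U(x)}{y-x}$. By Taylor's formula, \Hyp{H1} gives
\begin{equation}\label{eq:taylor}
|D(y,x)|\le\Ltt\norm{y-x}^2/2\;,\qquad \norm{\nabla U(x)}\le\Ltt\norm{x}\;.
\end{equation}
Moreover, $D(y,x)\ge0$ if $\nabla^2U\succeq0$ on the segment $[x,y]$. Expanding the square in the definition of $r_\gamma$ gives
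\begin{equation}\label{eq:r}
r_\gamma(x,y)=\varphi_{2\gamma}(y-x)\exp\Big(-\frac12\ps{\nabla U(x)}{y-x}-\frac\gamma4\norm{\nabla U(x)}^2\Big)\;.
\end{equation}

\subsection{Bounds on the acceptance ratio}

This step only needs convexity outside a ball.

\begin{lemma}\label{lem:accept}
Assume \Hyp{H1} and that $\nabla^2U(x)\succeq0$ for $\norm{x}\ge\Ktt$. Let $N=d+\Ltt\Ktt^2$. Then $\bar\alpha_\gamma(x)\ge\rme^{-5\gamma\Ltt N}$ for all $\gamma\in(0,1/(4\Ltt)]$ and $x\in\R^d$.
\end{lemma}

\begin{proof}
Fix $x,y\in\R^d$ and set
\[
g=\nabla U(x)\;,\quad g'=\nabla U(y)\;,\quad \xi=y-x+\gamma g\;,\quad v=(x-y+\gamma g')/2\;,\quad w=y+v\;.
\]
By \eqref{eq:r}, $\alpha_\gamma(x,y)=1\wedge\rme^{-\tau}$ with
\[
\tau=U(y)-U(x)-\tfrac12\ps{g+g'}{y-x}+\tfrac\gamma4(\norm{g'}^2-\norm{g}^2)\;.
\]
Since $w-x=(y-x+\gamma g')/2$, we also have
\[
D(w,x)-D(w,y)=U(y)-U(x)-\tfrac12\ps{g+g'}{y-x}+\tfrac\gamma2\ps{g'}{g'-g}\;.
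\]
Subtracting these two equalities yields the identity
\begin{equation}\label{eq:identity}
\tau=D(w,x)-D(w,y)-\tfrac\gamma4\norm{g'-g}^2\;.
\end{equation}
Because $2(w-x)=\xi+\gamma(g'-g)$, \eqref{eq:taylor} gives $D(w,x)\le\Ltt\norm{\xi}^2/4+\gamma^2\Ltt\norm{g'-g}^2/4$. As $\gamma\Ltt\le1$, it follows from \eqref{eq:identity} that
\[
\tau\le\Ltt\norm{\xi}^2/4-D(w,y)\;.
\]

If the segment $[y,w]$ lies in $\{\norm{\cdot}\ge\Ktt\}$, then $D(w,y)\ge0$. Otherwise $\norm{y}\le\Ktt+\norm{v}$, and $\norm{x}=\norm{y-\gamma g'+2v}\le2\norm{y}+2\norm{v}$. Since $2v=\gamma(g+g')-\xi$, we then have
\[
2\norm{v}\le\norm{\xi}+\gamma\Ltt(\norm{x}+\norm{y})\le\norm{\xi}+\gamma\Ltt(3\Ktt+5\norm{v})\;.
\]
With $\gamma\Ltt\le1/4$, this gives $\norm{v}\le\frac43\norm{\xi}+4\gamma\Ltt\Ktt$, and so $-D(w,y)\le\Ltt\norm{v}^2/2\le\frac{16}9\Ltt\norm{\xi}^2+4\gamma\Ltt^2\Ktt^2$. In both cases,
\[
\alpha_\gamma(x,y)\ge\exp\big(-\tfrac52\Ltt\norm{\xi}^2-4\gamma\Ltt^2\Ktt^2\big)\;.
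\]
When $y$ has law $Q_\gamma(x,\cdot)$, the mean of $\norm{\xi}^2$ is $2\gamma d$. The claim follows from Jensen's inequality.
\end{proof}

Under the assumptions of Lemma~\ref{lem:accept}, every measurable $f\ge0$ therefore satisfies
\begin{equation}\label{eq:transfer}
R_\gamma f\le Q_\gamma f+(1-\rme^{-5\gamma\Ltt N})f\;.
\end{equation}

\subsection{Foster--Lyapunov drift condition}

We first bound the mean of the proposal. Assume \Hyp{H1}, $\gamma\Ltt\le1$, and $\nabla^2U(z)\succeq\mu\Id$ for $\Ktt\le\norm{z}\le\norm{x}$, where $\mu\ge0$. Then
\begin{equation}\label{eq:step}
\norm{x-\gamma\nabla U(x)}=\Big\lVert\int_0^1\{\Id-\gamma\nabla^2U(tx)\}x\,\rmd t\Big\rVert\le\norm{x}-\gamma\mu(\norm{x}-\Ktt)_++\gamma\Ltt\Ktt\;.
\end{equation}
Indeed, the matrix in braces is positive semidefinite. Its norm is at most $1-\gamma\mu$ when $\norm{tx}\ge\Ktt$, and at most $1+\gamma\Ltt$ otherwise.

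\begin{proposition}\label{prop:drift}
Assume \Hyp{H1} and \Hyp{H3}, and let $\gamma\in(0,1/(4\Ltt)]$. Then $R_\gamma V\le(1-\theta)V+\theta A$, where $\theta=(\gamma\mtt/2)\rme^{-5\gamma\Ltt N}\in[\gamma\varpi,1]$.
\end{proposition}

\begin{proof}
Let $u=x-\gamma\nabla U(x)$. By \eqref{eq:step} with $\mu=\mtt\le\Ltt$, we have $\norm{u}\le(1-\gamma\mtt)\norm{x}+\gamma\mtt(2\kappa\Ktt)$. By convexity of the square,
\[
\norm{u}^2\le(1-\gamma\mtt)\norm{x}^2+4\gamma\Ltt^2\Ktt^2/\mtt\;.
\]
Put $s=\gamma\mtt/4\le1/16$, so that $(1-s)^{-1}\le\rme^{2s}\le4$ and $(1-4s)/(1-s)\le1-2s$. Computing the Gaussian integral, we get
\[
Q_\gamma V(x)=(1-s)^{-d/2}\exp\Big(\frac{\mtt\norm{u}^2}{16(1-s)}\Big)\le\rme^{sd+\gamma\Ltt^2\Ktt^2}V(x)^{1-2s}\le\rme^{\gamma\Ltt N}V(x)^{1-2s}\;.
\]
Since $A^{2s}=\rme^{6\gamma\Ltt N}$, the weighted arithmetic--geometric mean inequality gives
\[
Q_\gamma V\le\rme^{-5\gamma\Ltt N}V^{1-2s}A^{2s}\le\rme^{-5\gamma\Ltt N}\{(1-2s)V+2sA\}\;.
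\]
Inserting this bound in \eqref{eq:transfer} proves the claim.
\end{proof}

\subsection{Minorization condition}

This step uses neither the tail condition nor Lemma~\ref{lem:accept}.

\begin{proposition}\label{prop:minor}
Assume \Hyp{H1}. Let $\gamma\in(0,1/\Ltt]$, $n=\lceil1/(\gamma\Ltt)\rceil$ and $\nu(\rmd y)=\varphi_{2/(9\Ltt)}(y)\rmd y$. Then for all $x\in\R^d$,
\[
R_\gamma^n(x,\cdot)\ge\exp(-3d-9\Ltt\norm{x}^2/4)\,\nu\;.
\]
\end{proposition}

\begin{proof}
Let $\sigma^2=2\gamma/(1+\gamma\Ltt)$, so that $\varphi_{2\gamma}(h)\rme^{-\Ltt\norm{h}^2/4}=(1+\gamma\Ltt)^{-d/2}\varphi_{\sigma^2}(h)$. By \eqref{eq:taylor}, $\ps{\nabla U(x)}{y-x}\le U(y)-U(x)+\Ltt\norm{y-x}^2/2$. Hence \eqref{eq:r} gives
\[
\pi(x)r_\gamma(x,y)\ge\sqrt{\pi(x)\pi(y)}\;G(x,y)\;,\qquad
G(x,y)=\frac{\varphi_{\sigma^2}(y-x)}{(1+\gamma\Ltt)^{d/2}}\,\rme^{-\gamma\Ltt^2(\norm{x}^2+\norm{y}^2)/4}\;.
\]
This lower bound is symmetric in $(x,y)$. It therefore also holds for the minimum of $\pi(x)r_\gamma(x,y)$ and $\pi(y)r_\gamma(y,x)$, which is $\pi(x)\alpha_\gamma(x,y)r_\gamma(x,y)$. Thus
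\begin{equation}\label{eq:onestep}
R_\gamma(x,\rmd y)\ge\sqrt{\pi(y)/\pi(x)}\;G(x,y)\,\rmd y\;.
\end{equation}

Let $t=n\sigma^2$. Let $(B_k)_{k=0}^n$ be the random walk with increment density $\varphi_{\sigma^2}$, started at $B_0=x$ and conditioned on $B_n=y$. Then $B_k$ is Gaussian with mean $(1-k/n)x+(k/n)y$ and covariance $t(k/n)(1-k/n)\Id$. When \eqref{eq:onestep} is iterated $n$ times the square roots telescope, so
\begin{equation}\label{eq:bridge}
R^n_\gamma(x,\rmd y)\ge\sqrt{\frac{\pi(y)}{\pi(x)}}\;\frac{\varphi_t(y-x)}{(1+\gamma\Ltt)^{nd/2}}\;\E[\rme^{-T}]\,\rmd y\;,\quad
T=\frac{\gamma\Ltt^2}4\sum_{k=1}^n(\norm{B_{k-1}}^2+\norm{B_k}^2)\;.
\end{equation}

It remains to bound each factor. Write $S=\norm{x}^2+\norm{y}^2$. Since $1\le n\gamma\Ltt\le1+\gamma\Ltt\le2$, we have $1/\Ltt\le t\le2/\Ltt$. Using also $|U(z)-U(0)|\le\Ltt\norm{z}^2/2$, we obtain
\[
\sqrt{\pi(y)/\pi(x)}\ge\rme^{-\Ltt S/4}\;,\qquad \varphi_t(y-x)\ge\varphi_{2/\Ltt}(0)\,\rme^{-\Ltt S}\;,\qquad(1+\gamma\Ltt)^{-nd/2}\ge\rme^{-d}\;.
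\]
Moreover $\E\norm{B_k}^2\le S+d/(2\Ltt)$, so Jensen's inequality gives $\E[\rme^{-T}]\ge\rme^{-\E T}\ge\rme^{-\Ltt S-d/2}$. The density on the right of \eqref{eq:bridge} is thus at least
\[
\rme^{-3d/2}\varphi_{2/\Ltt}(0)\,\rme^{-9\Ltt S/4}=3^{-d}\rme^{-3d/2}\,\rme^{-9\Ltt\norm{x}^2/4}\,\varphi_{2/(9\Ltt)}(y)\;,
\]
and $3\le\rme^{3/2}$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:conclusion}

We state the last step for a general Lyapunov function, in order to use it again in Section~\ref{sec:extension}.

\begin{proposition}\label{prop:conclude}
Assume \Hyp{H1} and let $\gamma\in(0,1/\Ltt]$. Let $W:\R^d\to[1,\infty)$ be measurable and satisfy $R_\gamma W\le(1-\theta)W+\theta A$ for some $A\ge1$, $\varpi\in(0,\Ltt]$ and $\theta\in[\gamma\varpi,1]$. Suppose that $\norm{x}\le K_W$ whenever $W(x)\le4A$, and let $\varepsilon=\exp(-3d-9\Ltt K_W^2/4)$. Then $\pi(W)\le A$, and for all $x\in\R^d$ and $k\in\N$,
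\[
\norm{\delta_xR_\gamma^k-\pi}_W\le(8A/\varepsilon)\,\rme^{-\varpi\varepsilon\gamma k/16}\,W(x)\;.
\]
\end{proposition}

\begin{proof}
By induction,
\begin{equation}\label{eq:iterated}
R_\gamma^kW\le(1-\theta)^kW+\{1-(1-\theta)^k\}A\;.
\end{equation}
Since $\pi$ is invariant, $\pi(W\wedge c)\le\pi(\{(1-\theta)^kW+A\}\wedge c)$ for every $c>0$. Letting $k\to\infty$ and then $c\to\infty$ shows that $\pi(W)\le A$.

Let $n=\lceil1/(\gamma\Ltt)\rceil$. By \eqref{eq:iterated} and Proposition~\ref{prop:minor}, Harris' theorem (Lemma~\ref{lem:harris}) applies to $P=R_\gamma^n$ with
\[
a=1-(1-\theta)^n\ge1-\rme^{-\varpi/\Ltt}\ge\varpi/(2\Ltt)\;.
\]
Write $k=jn+i$ with $0\le i<n$, and let $F=W+2A/\varepsilon$. Applying the lemma $j$ times gives
\[
\norm{\delta_xR_\gamma^k-\pi}_W\le(1-a\varepsilon/4)^j\norm{\delta_xR_\gamma^i-\pi}_F\le\rme^{-j\varpi\varepsilon/(8\Ltt)}\{W(x)+2A+4A/\varepsilon\}\;.
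\]
The term in braces is at most $7AW(x)/\varepsilon$. The result follows from $j\ge k/n-1\ge\gamma\Ltt k/2-1$ and $7\rme^{1/8}\le8$.
\end{proof}

By Proposition~\ref{prop:drift}, we may apply Proposition~\ref{prop:conclude} to $W=V$, with $A$ and $\varpi$ as in \eqref{eq:constants} and $K_W^2=16\log(4A)/\mtt$. This gives $\varepsilon=\rme^{-3d}(4A)^{-36\kappa}$ and proves Theorem~\ref{thm:main}.\qed

\section{Extension to \textbf{H}4}\label{sec:extension}

Section~4 of \cite{DM} lets the curvature vanish at infinity, under a two-sided bound on the Hessian. We need only the lower bound. Let $\beta\in[0,1)$.

\begin{assumption}[$\beta$]\label{H4}
For some $\mtt_\beta>0$ and $\Ktt\ge0$, $\nabla^2U(x)\succeq\mtt_\beta(1+\norm{x}^\beta)^{-1}\Id$ whenever $\norm{x}\ge\Ktt$.
\end{assumption}

For $\eta>0$, let $\psi(x)=(1+\norm{x}^2)^{1/2}$ and $W_\eta=\rme^{\eta\psi}$. With $N=d+\Ltt\Ktt^2$ as before, set
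\begin{gather*}
b=\eta(\eta+d)+5\Ltt N\;,\qquad K_0=1\vee2\Ktt\vee\big[4\{\Ltt\Ktt+3(b+\Ltt)/\eta\}/\mtt_\beta\big]^{1/(1-\beta)}\;,\\
A_\beta=2\rme^{b/\Ltt+\eta(\Ktt+1+K_0)}\;,\quad\varpi_\beta=(\Ltt/2)\rme^{-5N/4}\;,\quad\varepsilon_\beta=\exp\{-3d-9\Ltt\log^2(4A_\beta)/(4\eta^2)\}\;.
\end{gather*}

\begin{theorem}\label{thm:beta}
Assume \Hyp{H1} and \Hyp{H4}$(\beta)$, and let $\eta>0$. Then $\pi(W_\eta)\le A_\beta$, and for all $\gamma\in(0,1/(4\Ltt)]$, $x\in\R^d$ and $k\in\N$,
\[
\norm{\delta_xR_\gamma^k-\pi}_{W_\eta}\le(8A_\beta/\varepsilon_\beta)\,\rme^{-\varpi_\beta\varepsilon_\beta\gamma k/16}\,W_\eta(x)\;.
\]
\end{theorem}

Taking $\eta=\mtt_\beta/2^5$ recovers \cite[Theorems~13 and~14]{DM}, whose step size thresholds are also below $1/(4\Ltt)$.

\begin{proof}
Only the drift of the proposal has to be recomputed. We use Gaussian concentration \cite[Theorem~5.5]{BLM}: if $f$ is $1$-Lipschitz and $Y$ is Gaussian with covariance $2\gamma\Id$, then $\E\,\rme^{\eta f(Y)}\le\rme^{\eta\E f(Y)+\gamma\eta^2}$. Let $u=x-\gamma\nabla U(x)$. For $Y$ as in \eqref{eq:proposal}, $\E\psi(Y)\le\{\psi(u)^2+2\gamma d\}^{1/2}\le\psi(u)+\gamma d$. Hence
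\begin{equation}\label{eq:QW}
Q_\gamma W_\eta(x)\le\rme^{-5\gamma\Ltt N}\,\rme^{\gamma b}W_\eta(u)\;.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\rme^{\gamma b}W_\eta(u)\le(1-\gamma\Ltt/2)W_\eta(x)+(\gamma\Ltt/2)A_\beta\;.
\end{equation}

Apply \eqref{eq:step} with $\mu=\mtt_\beta/(1+\norm{x}^\beta)$. If $\norm{x}\ge K_0$, it gives
\[
\norm{x}-\norm{u}\ge\gamma(\mtt_\beta\norm{x}^{1-\beta}/4-\Ltt\Ktt)\ge3\gamma(b+\Ltt)/\eta\;.
\]
Since $\psi(x)+\psi(u)\le2\psi(x)\le3\norm{x}$, we get
\[
\psi(x)-\psi(u)=\frac{\norm{x}^2-\norm{u}^2}{\psi(x)+\psi(u)}\ge\frac{\norm{x}-\norm{u}}3\ge\frac{\gamma(b+\Ltt)}\eta\;.
\]
So $\rme^{\gamma b}W_\eta(u)\le\rme^{-\gamma\Ltt}W_\eta(x)$, which implies \eqref{eq:claim}.

If $\norm{x}<K_0$, \eqref{eq:step} gives $\psi(u)\le\psi(x)+\gamma\Ltt\Ktt$. By convexity of the exponential,
\[
\rme^{\gamma b}W_\eta(u)\le\rme^{\gamma\Ltt(b/\Ltt+\eta\Ktt)}W_\eta(x)\le(1-\gamma\Ltt)W_\eta(x)+\gamma\Ltt\,\rme^{b/\Ltt+\eta\Ktt}W_\eta(x)\;,
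\]
and \eqref{eq:claim} follows from $W_\eta(x)\le\rme^{\eta(1+K_0)}$.

Lemma~\ref{lem:accept} applies under \Hyp{H4}$(\beta)$. By \eqref{eq:transfer}, \eqref{eq:QW} and \eqref{eq:claim}, $R_\gamma W_\eta\le(1-\theta)W_\eta+\theta A_\beta$ with $\theta=(\gamma\Ltt/2)\rme^{-5\gamma\Ltt N}\in[\gamma\varpi_\beta,1]$. We conclude by Proposition~\ref{prop:conclude} with $K_W=\log(4A_\beta)/\eta$.
\end{proof}

\appendix
\section{Technical results}\label{app}

\begin{lemma}[Harris' theorem, after \cite{HM}]\label{lem:harris}
Let $P$ be a Markov kernel on $\R^d$, $W:\R^d\to[1,\infty)$ a measurable function, $\nu$ a probability measure, $a,\varepsilon\in(0,1]$ and $A\ge1$. Suppose that $PW\le(1-a)W+aA$, and that $P(x,\cdot)\ge\varepsilon\nu$ whenever $W(x)\le4A$. Let $F=W+2A/\varepsilon$. Then for all probability measures $\mu,\mu'$ that integrate $W$,
\[
\norm{\mu P-\mu'P}_F\le(1-a\varepsilon/4)\norm{\mu-\mu'}_F\;.
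\]
\end{lemma}

\begin{proof}
Let $x,y\in\R^d$ and $S=W(x)+W(y)$. If $S\le4A$, the common part $\varepsilon\nu$ cancels in $\delta_xP-\delta_yP$, and $\varepsilon\nu(F)\ge2A$. Hence
\begin{align*}
\norm{\delta_xP-\delta_yP}_F&\le PF(x)+PF(y)-4A\mathbf{1}_{\{S\le4A\}}\\
&\le F(x)+F(y)-\big[aS-2aA+4A\mathbf{1}_{\{S\le4A\}}\big]\;.
\end{align*}
Whether or not $S\le4A$, the bracket is at least $aS/4+aA\ge(a\varepsilon/4)\{F(x)+F(y)\}$. So
\[
\norm{\delta_xP-\delta_yP}_F\le(1-a\varepsilon/4)\{F(x)+F(y)\}\;.
\]
If $\mu\ne\mu'$, the positive and negative parts $\zeta_\pm$ of $\mu-\mu'$ have the same mass $c>0$, and
\[
\mu P-\mu'P=c^{-1}\iint(\delta_xP-\delta_yP)\,\zeta_+(\rmd x)\zeta_-(\rmd y)\;.
\]
Integrating the previous bound proves the claim, since $\zeta_+(F)+\zeta_-(F)=\norm{\mu-\mu'}_F$.
\end{proof}

\end{document}
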